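# Adaptation Gives a First Order Gain When Parameters Are Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lane (2022) showed that adaptation reduces a lower bound on the variance of an *a priori* design. His result is a limit for fixed support and dimension, and the relative gain is of order $1/n$. This work proves a finite sample version whose constants depend only on the error law and which, in linear models, holds for the actual covariance. With $p$ parameters, equal leverages and sufficient replication, the relative gain is about $\gamma^2(p-1)/n$, where $\gamma$ is the statistical curvature. The gain therefore does not vanish when $p$ is proportional to $n$. In this regime, under a symmetry condition, adaptation beats every *a priori* design and estimator by a constant factor. For symmetric errors and saturated optimal designs it does so without knowledge of the error law.

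## 1 Introduction

Designs are usually compared through the Cramér–Rao lower bound (CRLB). In a linear model the CRLB does not involve the parameter, so a design that optimizes it can be chosen *a priori*, before any response is seen. With non-normal errors, however, the information that a support point delivers is random. It can be measured by an ancillary statistic, and later observations can be sent to the points that have delivered too little.

Lane (2022) turned this idea into a general theorem. He introduced the relevant subset lower bound (RSLB), which is tighter than the CRLB, and an adaptive design that reduces the RSLB in Loewner order. The theorem compares two lower bounds. It holds the support, the weights and the dimension fixed, and the relative improvement tends to zero.

The main result of this work is that the improvement accumulates over the parameters. It is uniform in the dimension, it is achieved by an estimator, and it is of first order when the number of parameters is a small fixed fraction of the sample size.

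### 1.1 Related Adaptive Designs

Adaptive allocation by observed information is due to Lane (2017, 2019, 2021). It rests on the conditional inference of Fisher (1934) and Efron and Hinkley (1978). Lane (2019) proves a second order gain in conditional mean square error. Stopping rules based on observed information, and their higher order efficiency, were studied earlier [Grambsch (1983); Okamoto, Amari and Takeuchi (1991)]. These results all have fixed dimension. Recent comparisons of adaptive and fixed sampling concern other questions, such as best-arm identification [Maiti, Xu and Jamieson (2026)] and improvement on uniform allocation [Lin, Ham and Bojinov (2026)].

When $p$ is proportional to $n$, M-estimators under Gaussian random designs do not attain the classical information bound [El Karoui et al. (2013); Donoho and Montanari (2016)]. The loss studied here affects all *a priori* designs and all estimators.

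### 1.2 Summary of the Contributions

Section 2 gives a lower bound that holds for every *a priori* design, sample size and dimension. Section 3 describes a two-run design and bounds its covariance uniformly in the dimension. Section 4 contains three results.

- Theorem 1 is the dimension-free form of Lane's theorem, for both the RSLB and the actual covariance.
- Theorem 2 compares the best *a priori* and adaptive procedures. For symmetric errors, adaptation saves asymptotically $\gamma^2$ observations per parameter, and no adaptive procedure saves more.
- Theorem 3 obtains the first order gain when the error law is unknown.

## 2 Lower Bounds on Variance

Consider the model
$$y(j)=x(j)^T\theta+\varepsilon(j),\qquad j=1,\dots,n,$$
where $\theta\in\mathbb R^p$ and the experimenter chooses $x(j)\in\mathbb R^p$. The errors are independent with density $f$, which is known except in Section 4.2.

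**Condition 1.** (1) $f$ is positive and $\psi=-f'/f$ has three continuous derivatives. (2) There are $s\ge0$ and a function $B$, with all moments of $B(\varepsilon)$ finite, such that $|\psi^{(k)}(e+t)|\le B(e)(1+|t|)^s$ for all $e,t$ and $k=0,\dots,3$. (3) For some sample size, some equivariant estimator of location has finite variance.

Condition 1 is assumed throughout. It allows the bounded derivatives used by Lane (2022). It covers the Cauchy, Student and logistic laws, and the generalized normal laws with exponent at least 4. Put
$$\mu=E\psi^2,\qquad \nu=\mu^{-3/2}E[\psi\psi'],\qquad \gamma^2=\mu^{-2}\operatorname{Var}(\psi')-\nu^2,\qquad \Lambda=\gamma^2+\nu^2/2 .$$
Here $\gamma$ is the curvature of Efron (1975), and $\nu=0$ for symmetric errors. If $\gamma=0$ then $\psi'$ is an affine function of $\psi$, and (2) forces $f$ to be normal.

**All constants $C$, $m_0$ and $O(\cdot)$ depend only on $f$**, unless stated otherwise. Matrix inequalities are in Loewner order.

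### 2.1 The Cramér–Rao and Relevant Subset Bounds

Let the design $\xi$ place $n_i$ observations at $x_i$, $i=1,\dots,d$. Assume that $M=\sum_i n_ix_ix_i^T$ is nonsingular. Write $m=\min_i n_i$, and let $\ell_i=x_i^TM^{-1}x_i$ be the leverage. The CRLB is $F^{-1}$, where $F=\mu M$. Define
$$G=\frac1\mu M^{-1}\Big\{\sum_i n_i\ell_ix_ix_i^T\Big\}M^{-1},\qquad
K=\frac1\mu M^{-1}\Big\{\sum_{i,k}n_in_k(x_i^TM^{-1}x_k)^2x_ix_k^T\Big\}M^{-1}.$$
These matrices satisfy
$$0\le K\le G,\qquad F^{-1}/n\le G\le F^{-1}/m. \tag{1}$$
If the leverages are equal, then $G=(p/n)F^{-1}$. If $d=p$, then $K=G$.

Call the observations at $x_i$ the $i$th *cell*. Let $\mathcal A$ be generated by the differences of responses within cells, and put
$$h_i=E\Big[\sum_j\psi'(\varepsilon_{ij})\,\Big|\,\mathcal A\Big],\qquad H=\sum_ih_ix_ix_i^T .$$
The RSLB is $E[H^{-1}]$.

The estimator of Pitman (1939) is the mean of the normalized likelihood. It is the best equivariant estimator. It is unbiased, and its covariance, denoted by $V$, does not depend on $\theta$.

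### 2.2 A Leverage Lower Bound

The bounds in this section need neither replication nor unbiasedness. Fix a compactly supported $C^1$ density $\lambda$ on $\mathbb R^p$ with finite Fisher information, and let $\lambda_\rho(\theta)=\rho^{-p}\lambda(\theta/\rho)$. For any estimator $\tilde\theta$ put
$$\mathcal E(c)=\liminf_{\rho\to\infty}\int E_\theta(c^T\tilde\theta-c^T\theta)^2\lambda_\rho(\theta)\,d\theta .$$
This is at most the maximum risk, and it equals $c^TVc$ for the Pitman estimator.

A *test function* is a $C^1$ function $\chi$ with $\chi,\chi',\psi\chi\in L^2(f)$. Put $\mu_0=\mu$ and, for $0<\ell\le1$,
$$\mu_\ell=\inf_{\chi:\,E\chi=1}\Big\{E(\psi\chi-\chi')^2+\frac{1-\ell}{\ell}\big[\mu\operatorname{Var}\chi+(E\chi')^2\big]\Big\}.$$
This is nonincreasing in $\ell$, and $\chi=1$ shows that $\mu_\ell\le\mu$.

**Proposition 1.** *For every a priori design, every estimator and all $b,c\in\mathbb R^p$,*
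$$\mathcal E(c)\ge 2c^Tb-b^T\Big(\sum_i n_i\mu_{\ell_i}x_ix_i^T\Big)b .$$
*In particular, $V\ge(\sum_i n_i\mu_{\ell_i}x_ix_i^T)^{-1}$ when both sides exist. Moreover, $\mu_\ell\le\mu(1-\Lambda\ell+C\ell^2)$.*

Thus an observation of leverage $\ell$ contributes information at most $\mu_\ell$. The next bound keeps the skewness term exactly.

**Proposition 2.** *For every a priori design and every estimator,*
$$\mathcal E(c)\ge c^T\big\{F^{-1}+\gamma^2G+\nu^2(G-K/2)-C(\max_i\ell_i)G\big\}c .$$

See Section 6.1 for both proofs.

#### 2.2.1 Example: Cauchy

For standard Cauchy errors, $u=2\arctan\varepsilon$ is uniform, $\psi=\sin u$ and $\gamma^2=5/2$. Take $\chi=1-t(2\cos u+\cos2u)$. Then $E\chi'=0$, $\operatorname{Var}\chi=5t^2/2$ and
$$\psi\chi-\chi'=(1-\tfrac52t)\sin u-4t\sin2u-\tfrac32t\sin3u .$$
Minimizing over $t$ gives $\mu_\ell/\mu\le1-25\ell/(10+88\ell)$. The factorial example of Lane (2022) has $\ell=1/15$. With that design, every estimator of any nonzero $c^T\theta$ has maximum risk at least 11.7% above the CRLB.

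## 3 Relevant Subset Design

The design below is a two-run variant of Lane's, and the reallocation in Step 3 is his idea. Clipping and rounding are added so that the budget is met exactly, however many cells there are. In this section the $n_i$ may be real numbers with integer sum $n$. Put $\tau=m^{-1/3}$.

**Algorithm 1.**

1. Take $k_i=\lfloor(1-\tau)n_i\rfloor$ observations at $x_i$. Let $h_i^1$ be the value of $h_i$ for this run.
2. Clip $h_i^1/\mu-k_i$ to $[-\tau n_i/4,\tau n_i/4]$ and subtract the expectation of the clipped variable. Call the result $U_i$, and let $\bar U=n^{-1}\sum_iU_i$.
3. Compute the targets $n_i^*=n_i(1+\bar U)-U_i$.
4. Round the targets to integers $N_i$ as follows. While two of them are not integers, add a random amount to one and subtract it from the other. The amount is the smallest step up or the smallest step down that makes one of the two an integer, with probabilities that give mean zero.
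5. Take $N_i-k_i$ further observations at $x_i$.

Step 4 is the pivotal method of Deville and Tillé (1998). Since $|n_i^*-n_i|\le\tau n_i$, for $m\ge m_0$ one has
$$k_i\le N_i\le2n_i,\qquad \sum_iN_i=n,\qquad EN_i=n_i .$$
The adaptive design therefore has the same Fisher information as $\xi$. Its quantities are marked with a check. If the $n_i$ are not integers, $V$ and $H$ refer to the random *a priori* design obtained by applying Step 4 to the $n_i$.

If $-x_i$ is also available, there is a *signed version* of the algorithm. Each observation for cell $i$ is taken at $\pm x_i$ with an independent fair sign, and the response is multiplied by that sign. The signs are included in the ancillary. Denote the covariance of the resulting Pitman estimator by $\check V^{\pm}$.

Write $O(\tau)G$ for a symmetric matrix between $-C\tau G$ and $C\tau G$.

**Proposition 3.** *If $m\ge m_0$, then*
$$E[H^{-1}]=F^{-1}+\gamma^2G+O(\tau)G,\qquad E[\check H^{-1}]=F^{-1}+\gamma^2F^{-1}/n+O(\tau)G,$$
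*and*
$$\begin{aligned}
V&\le F^{-1}+\gamma^2G+\nu^2(G-K/2)+C\tau G,\\
\check V&\le F^{-1}+\gamma^2F^{-1}/n+\nu^2(G-K/2)+C\tau G,\\
\check V^{\pm}&\le F^{-1}+(\gamma^2+\nu^2)F^{-1}/n+C\tau G .
\end{aligned}$$

See Section 6.3 for the proof.

## 4 Main Result

**Theorem 1.** *There are constants $m_0$ and $C$, depending only on $f$, such that the following holds. For every $p$, every $d$ and every a priori design with $m\ge m_0$,*
$$V-\check V\ \ge\ \gamma^2\big(G-F^{-1}/n\big)-Cm^{-1/3}G \tag{2}$$
*and*
$$E[H^{-1}]-E[\check H^{-1}]=\gamma^2\big(G-F^{-1}/n\big)+O(m^{-1/3})G. \tag{3}$$
*Equation (3) also holds for a nonlinear mean function, with $x_i$ replaced by its gradient in $\theta$ at the $i$th support point.*

For fixed support and weights, multiplying (3) by $n^2$ and letting $n\to\infty$ gives, for Algorithm 1, the limit in the main theorem of Lane (2022). Theorem 1 imposes no relation among $p$, $d$ and $n$ beyond $m\ge m_0$. Inequality (2) compares actual covariances, with the best equivariant estimator on the *a priori* side.

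**Corollary 1.** *Let $f$ be non-normal and $m\ge m_0$. If $\min_i\ell_i\ge2/n$, then $\check V\le(1-\frac14\gamma^2\min_i\ell_i)V$. If $p\ge2$ and the leverages are equal, then*
$$\check V\le\Big\{1-\big(\gamma^2-Cm^{-1/3}\big)\frac{p-1}{n}\Big\}V .$$

For example, take $p$ treatments with $m$ replicates each. If $m$ is large and fixed, the variance of every contrast falls by a fraction of about $\gamma^2/m$, even as $n=mp\to\infty$.

### 4.1 Extension to All A Priori Designs

Theorem 1 compares an adaptive design with its initial design. This leaves open whether some other *a priori* design, perhaps unreplicated or random, does as well.

Let $\mathscr X$ be a compact design space spanning $\mathbb R^p$, and consider the risk
$$\sup_\theta\max_{x\in\mathscr X}E_\theta(x^T\tilde\theta-x^T\theta)^2 .$$
Let $\mathcal R_n$ be its infimum over all estimators and all deterministic or random *a priori* designs of size $n$. Let $\check{\mathcal R}_n$ be its infimum over all estimators and all adaptive designs of size $n$, ancillary or not.

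**Theorem 2.** *Let $w_1,\dots,w_d>0$ be the weights of a $D$-optimal approximate design on $\mathscr X$, and suppose that $m=n\min_iw_i\ge m_0$. Then*
$$\frac{n\mu}{p}\,\mathcal R_n\ \ge\ 1+\big(\Lambda-Cm^{-1/3}\big)\frac pn. \tag{4}$$
*If $\nu=0$ or $d=p$, the reverse inequality holds with $+C$ in place of $-C$. If $\nu=0$ or $\mathscr X=-\mathscr X$, then*
$$1\ \le\ \frac{n\mu}{p}\,\check{\mathcal R}_n\ \le\ 1+\frac{\gamma^2+\nu^2}{n}+Cm^{-1/3}\frac pn. \tag{5}$$

For symmetric errors, let $m$ and $p$ tend to infinity in any manner. Then the best *a priori* design needs $(\gamma^2+o(1))p$ extra observations to match the best adaptive design.

One can take $d=p$ and $m=n/p$ for the one-way layout and for the unit ball. The same is true for two-level main effect models when a Hadamard matrix of order $p$ exists. In these cases, whenever (5) applies, fixing $m$ gives
$$\limsup_{p\to\infty}\ \check{\mathcal R}_{mp}/\mathcal R_{mp}\le1-(\Lambda-Cm^{-1/3})/m .$$
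For non-normal errors and large $m$, no sequence of *a priori* designs is then first order minimax.

On the sphere, the improvement in Loewner order also extends to unreplicated designs.

**Corollary 2.** *Let $f$ be non-normal and $t\ge1$. Take any $n$ unit vectors whose matrix $M$ has all eigenvalues in $[m,tm]$. If $m$ and $p$ exceed a constant depending on $f$ and $t$, there is an adaptive design of size $n$ on the sphere, with the same Fisher information, such that*
$$c^T\check V^{\pm}c\le\Big(1-\frac{\Lambda p}{2tn}\Big)\mathcal E(c)$$
*for all $c$ and every estimator following the given design.*

### 4.2 Extension to an Unknown Error Law

A saving proportional to $n$ is large enough to pay for learning the error law.

**Theorem 3.** *Fix an integer $m\ge4$, and consider designs with $n_1=\dots=n_d=m$. For all large $d$ there are a three-run design, using $md$ observations on the same support, and an estimator, neither of which depends on $f$, with the following property.*

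*Suppose that $f$ is symmetric, that $E|\varepsilon|^a<\infty$ for some $a>0$, and that $m\ge m_0$. Then the estimator is unbiased with covariance $\vartheta_dF^{-1}$, where $\vartheta_d$ depends only on $f,m,d$ and*
$$\limsup_{d\to\infty}\vartheta_d\le1+Cm^{-4/3}.$$

In the examples following Theorem 2, the corresponding factor for every *a priori* procedure is at least $1+\gamma^2/m-Cm^{-4/3}$, even if that procedure knows $f$.

## 5 Discussion

With symmetric errors, an optimal *a priori* design loses about $\gamma^2$ observations for each parameter. The adaptive design loses about $\gamma^2$ observations in total, up to a remainder of order $pm^{-1/3}$. This is why a second order effect in fixed dimension becomes a first order effect in high dimension.

The constants $m_0$ and $C$ have not been evaluated, and the exponent $1/3$ is not claimed to be optimal. The statements about actual risk are for linear models. For nonlinear models only the RSLB is treated.

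## 6 Technical Details

Rescale so that $\mu=1$. Write $\delta\chi=\psi\chi-\chi'$ and $\phi=\psi'-1-\nu\psi$. Since $f\,\delta\chi=-(f\chi)'$, one has $E\delta\chi=0$ for every test function. It follows that
$$E\psi=0,\quad E\psi'=1,\quad E\psi''=\nu,\quad E\phi=E[\phi\psi]=0,\quad E\phi^2=\gamma^2 .$$
Also $E[\psi\,\delta\chi]=E[\psi'\chi]$ when $\chi$ is a linear combination of $\phi$ and $\psi$.

The matrix statements are preserved by linear changes of parameter, so one may take $M=I$ when proving them. Let $X$ have rows $\sqrt{n_i}\,x_i^T$, so that $X^TX=I$. Put $P=XX^T$ and $Q=I-P$. For fixed $c$, put $r_i=x_i^Tc$ and $R=\operatorname{diag}(r_i)$. With the Frobenius norm,
$$g:=c^TGc=\sum_ir_i^2P_{ii}=\|PR\|^2,\qquad \kappa:=c^TKc=\|PRP\|^2 .$$
Hence $0\le\kappa\le g$. Further, $n_i\ell_i=P_{ii}\le1$, and $|c|^2=|\sum_in_ir_ix_i|^2\le ng$ by the Cauchy–Schwarz inequality. This proves (1).

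The following consequence of the Marcinkiewicz–Zygmund inequality is used repeatedly. If the $Y_i$ are independent and centered, possibly conditionally on a common $\sigma$-field, then for $q\ge2$
$$\Big\|\sum_iY_i\Big\|_q^2\le C_q\sum_i\|Y_i\|_q^2. \tag{6}$$

### 6.1 Proof of Propositions 1 and 2

The argument is a weighted van Trees inequality in the manner of Bobrovsky, Mayer-Wolf and Zakai (1987) and Gill and Levit (1995). The weight is chosen to be additive in the errors.

List the observations separately, so that all $n_j=1$. This changes none of $M$, $G$, $K$ or the leverages. Fix $b$ and $\mathbb R^p$-valued test functions $\varphi_j$ with mean zero. Put $\Gamma=b-\sum_j\varphi_j(\varepsilon_j)$, where $\varepsilon_j=y_j-x_j^T\theta$. If $L$ is the likelihood, then
$$\operatorname{div}_\theta(\lambda_\rho L\Gamma)=\lambda_\rho L\,(Z+\Gamma^T\nabla\log\lambda_\rho),$$
where
$$Z=\sum_j\delta(x_j^Tb-x_j^T\varphi_j)(\varepsilon_j)-\sum_{j\ne k}\psi(\varepsilon_j)\,x_j^T\varphi_k(\varepsilon_k).$$
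When the Bayes risk is finite, integration by parts in $\theta$ gives
$$E\big[(c^T\tilde\theta-c^T\theta)(Z+\Gamma^T\nabla\log\lambda_\rho)\big]=c^TE\Gamma=c^Tb .$$
Under the prior, $\theta$ is independent of the errors, so $\Gamma^T\nabla\log\lambda_\rho\to0$ in $L^2$ as $\rho\to\infty$. The inequality $u^2\ge2uv-v^2$ now yields
$$\mathcal E(c)\ge2c^Tb-EZ^2. \tag{7}$$

Put $A_{jk}=x_j^TE\varphi_k'=x_j^TE[\psi\varphi_k]$. The first sum in $Z$ has independent centered terms. It is orthogonal to the second sum, in which the term $(j,k)$ correlates only with itself and with $(k,j)$. Therefore
$$EZ^2=\sum_jE\{\delta(x_j^Tb-x_j^T\varphi_j)\}^2+\sum_{j\ne k}\big\{E(x_j^T\varphi_k)^2+A_{jk}A_{kj}\big\}. \tag{8}$$

*Proposition 1.* Take $\varphi_k=(x_k^Tb)(1-\chi_k)x_k/\ell_k$ with $E\chi_k=1$, and $\varphi_k=0$ if $x_k=0$. Use
$$\sum_{j\ne k}A_{jk}A_{kj}\le\sum_{j\ne k}A_{jk}^2,\qquad \sum_{j:\,j\ne k}P_{jk}^2=\ell_k(1-\ell_k).$$
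Then (8) is at most
$$\sum_k(x_k^Tb)^2\Big\{E(\delta\chi_k)^2+\frac{1-\ell_k}{\ell_k}\big[\operatorname{Var}\chi_k+(E\chi_k')^2\big]\Big\}.$$
Minimizing over each $\chi_k$ proves the bound.

For the last assertion take $\chi=1-\ell(\phi+\nu\psi/2)$. Then $E(\delta\chi)^2=1-2\Lambda\ell+O(\ell^2)$ and $\operatorname{Var}\chi+(E\chi')^2=\Lambda\ell^2$.

*Proposition 2.* Take $b=c$, $T=X^TRX$ and
$$\varphi_k=\phi\,r_kx_k+\nu\psi\,(r_kx_k-Tx_k/2).$$
Then $A=\nu(PR-PRP/2)$, so
$$\|A\|^2=\nu^2(g-3\kappa/4),\qquad \operatorname{tr}A^2=\nu^2\kappa/4,\qquad \operatorname{tr}RA=\nu(g-\kappa/2).$$
Put $\Delta=\gamma^2g+\nu^2(g-\kappa/2)$. The first sum in (8) equals
$$|c|^2-2\Delta+\sum_jE\{\delta(x_j^T\varphi_j)\}^2 .$$
The second sum, with its diagonal included, equals $\gamma^2g+\|A\|^2+\operatorname{tr}A^2=\Delta$. The diagonal terms are nonnegative. Finally, since $\sum_j|Tx_j|^2=\kappa$,
$$\sum_jE\{\delta(x_j^T\varphi_j)\}^2\le C\sum_j\big(r_j^2\ell_j^2+\ell_j|Tx_j|^2\big)\le C(g+\kappa)\max_j\ell_j .$$
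Substitution in (7) completes the proof. ∎

### 6.2 Supporting Lemmas

The two designs are treated together. Put $\iota=0$ for Algorithm 1. Put $\iota=1$ for the *a priori* design, which is the same algorithm with every $U_i$ set to zero.

Give each cell an infinite sequence of errors. Let $\mathcal B$ be generated by the first-run differences within cells and by the rounding variables. Include $\mathcal B$ in $\mathcal A$. Given $\mathcal B$, the $N_i$ are fixed, the cells are independent, and the second-run errors are independent with density $f$. Given $\mathcal A$, the cells are therefore independent, with the same conditional laws as if the $N_i$ had been fixed in advance.

Let $e_i$ be the error of the Pitman estimate of $x_i^T\theta$ from cell $i$ alone. The residuals $\hat\varepsilon_{ij}=\varepsilon_{ij}-e_i$ are $\mathcal A$-measurable. Given $\mathcal A$, the variable $e_i$ has mean zero and density proportional to $\prod_{j\le N_i}f(\hat\varepsilon_{ij}+e)$. Put
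$$z_i=\sqrt{n_i}\,e_i,\qquad v_{ik}=E[z_i^k\mid\mathcal A],\qquad \Phi_i(z)=\sum_{j\le N_i}\psi(\hat\varepsilon_{ij}+z/\sqrt{n_i}),\qquad S_i=\Phi_i(z_i).$$

Write $Y=O_*(a)$ if, for each $q$, $\|Y\|_q\le C_qa$ once $m\ge m_0(q)$. Such bounds can be multiplied, and they survive conditional expectation. Only finitely many $q$, determined by $s$, are needed in the end.

For the $C^1$ functions $u$ of polynomial growth used below, integration by parts gives
$$E[S_iu(z_i)\mid\mathcal A]=\sqrt{n_i}\,E[u'(z_i)\mid\mathcal A]. \tag{9}$$
Taking $u=1$, $u=\Phi_i$ and $u(z)=z$ shows that $E[S_i\mid\mathcal A]=0$, $E[S_i^2\mid\mathcal A]=h_i$ and $n_i\le h_iv_{i2}$.

**Lemma 1.** *One has $z_i=O_*(1)$, $N_i=n_i+O_*(n_i^{1/2})$,*
$$h_i=N_i+\sum_{j\le N_i}\phi(\varepsilon_{ij})+O_*(1), \tag{10}$$
*and $(v_{i2},v_{i3},v_{i4})=(1,0,3)+O_*(n_i^{-1/2})$. Equation (10) also holds for $h_i^1$, with $k_i$ in place of $N_i$.*

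*Proof.* The median of $2q+1$ independent copies of the estimator in Condition 1(3) is equivariant and has a finite $q$th moment. Center it and average it over disjoint blocks of the first run. By (6), the error $T_i$ of this average satisfies $\|T_i\|_q\le C_qn_i^{-1/2}$. Since $e_i=T_i-E[T_i\mid\mathcal A]$, it follows that $z_i=O_*(1)$.

By Doob's inequality and (6), the centered partial sums of $\psi^{(k)}(\varepsilon_{ij})$ are $O_*(n_i^{1/2})$, uniformly up to index $2n_i$. Taylor's formula and Condition 1(2) give
$$\sum_{j\le N_i}\psi(\hat\varepsilon_{ij})=S_i-N_ie_i+O_*(1),$$
$$\sum_{j\le N_i}\psi'(\hat\varepsilon_{ij})=\sum_{j\le N_i}\psi'(\varepsilon_{ij})-\nu N_ie_i+O_*(1).$$
Both left sides are $\mathcal A$-measurable. Conditioning on $\mathcal A$ shows that they equal $O_*(1)$ and $h_i+O_*(1)$, respectively. Hence $S_i=N_ie_i+O_*(1)$, and (10) follows. The same argument applies to the first run alone.

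Consequently $U_i=O_*(n_i^{1/2})$, and $\bar U=O_*(n^{-1/2})$ by (6). This proves the claim about $N_i$ and gives $S_i/\sqrt{n_i}=z_i+O_*(n_i^{-1/2})$. Now (9) with $u(z)=z^k$ gives $v_{i,k+1}=kv_{i,k-1}+O_*(n_i^{-1/2})$ for $k=1,2,3$. ∎

Put $\alpha=(1+\bar U)^{-1}$ and $D_i=h_i-n_i/\alpha$. Note that $|\bar U|\le\tau/2$.

**Lemma 2.** *For all real constants $a_i$,*
$$\Big\|\sum_ia_iD_i\Big\|_4^2\le C\sum_in_ia_i^2,\qquad E\Big(\sum_ia_iD_i\Big)^2=\{\iota\gamma^2+O(\tau)\}\sum_in_ia_i^2 .$$
*Moreover, $E\alpha=1+\{(1-\iota)\gamma^2+O(\tau)\}/n$ and $E[\alpha^2D_i]=O(\tau n_i/n)$.*

*Proof.* The rounding errors $\varrho_i=N_i-n_i^*$ are centered given the first run. They are controlled by the argument of Srinivasan (2001). During Step 4, let $u_i\in[0,1]$ be the current $i$th value minus $\lfloor n_i^*\rfloor$. If the $a_i$ have a common sign, then $\prod_i\{1+u_i(e^{a_i}-1)\}$ is concave along each step and is thus a supermartingale. Hoeffding's lemma gives
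$$E\exp\Big(\sum_ia_i\varrho_i\Big)\le\exp\Big(\sum_ia_i^2/8\Big).$$
Splitting general coefficients by sign gives $\|\sum_ia_i\varrho_i\|_4^2\le C\sum_ia_i^2$.

If $\iota=1$, then $\alpha=1$ and $D_i=h_i-N_i+\varrho_i$. Given the sizes, the $h_i-N_i$ are independent and centered. By (10) they are $O_*(n_i^{1/2})$, with variance $\gamma^2n_i+O(n_i^{1/2})$. All the claims follow.

If $\iota=0$, write $D_i=D_i'+D_i''+\varrho_i$, where
$$D_i'=h_i^1-k_i-U_i,\qquad D_i''=(h_i-N_i)-(h_i^1-k_i).$$
The $D_i'$ are independent, and each is the centered amount removed by clipping. That amount is at most
$$|h_i^1-k_i|^4/(\tau n_i/4)^3=O_*(m/n_i)$$
in absolute value, so $D_i'=O_*(1)$.

Given $\mathcal B$, the $D_i''$ are independent and centered. Since $N_i-k_i\le2\tau n_i+2$, equation (10) gives $D_i''=O_*((\tau n_i)^{1/2})$. By (6), $\|\sum_ia_iD_i\|_4^2\le C\tau\sum_in_ia_i^2$, which proves the first two claims.

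Next, $U_i=\sum_{j\le k_i}\phi(\varepsilon_{ij})+O_*(1)$, so $\operatorname{Var}U_i=\{\gamma^2+O(\tau)\}n_i$. The identity $E\alpha=1+E[\bar U^2/(1+\bar U)]$ gives the third claim.

Finally, $E[\alpha^2D_i]=E[\alpha^2D_i']$. The centered variable $D_i'$ is independent of $(1+\bar U-U_i/n)^{-2}$, which differs from $\alpha^2$ by at most $C|U_i|/n$. Hence $|E[\alpha^2D_i]|\le Cn_i^{1/2}/n\le C\tau n_i/n$. ∎

The last lemma prevents the Taylor remainders of the cells from accumulating with $d$.

**Lemma 3.** *Let $t\ge1$, and let $Y_1,\dots,Y_d$ be independent and centered with $E|Y_i|^{4t+4}\le1$. Let $\Pi$ be an orthogonal projection and $\zeta=\Pi Y$. Suppose that $u_i\in C^3$, $Eu_i'(Y_i)=0$ and $|u_i''(y)|+|u_i'''(y)|\le b_i(1+|y|)^t$. Then*
$$\operatorname{Var}\sum_i\{u_i(Y_i-\zeta_i)-u_i(Y_i)\}\le C_t\sum_ib_i^2\Pi_{ii}.$$

*Proof.* Call the sum $W(Y)$. By (6), $\|\zeta_i\|_{4t+4}\le C_t\Pi_{ii}^{1/2}$. With functions applied coordinatewise,
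$$\nabla W=(I-\Pi)\{u'(Y-\zeta)-u'(Y)\}-\Pi u'(Y).$$
The $i$th coordinate in braces has $L^2$ norm at most $C_tb_i\Pi_{ii}^{1/2}$. The $u_i'(Y_i)$ are independent and centered, with variance at most $E\{u_i'(Y_i)-u_i'(0)\}^2\le C_tb_i^2$. Hence $E|\nabla W|^2\le C_t\sum_ib_i^2\Pi_{ii}$.

Let $Y^k$ be $Y$ with its $k$th coordinate set to zero. Let $L_k$ be the supremum of $|\partial_k^2W|$ on the segment from $Y^k$ to $Y$. One has
$$\partial_k^2W=\sum_{i\ne k}\Pi_{ik}^2u_i''(Y_i-\zeta_i)+(1-\Pi_{kk})^2u_k''(Y_k-\zeta_k)-u_k''(Y_k).$$
On the segment, the $i$th projected coordinate is bounded by $|\zeta_i|+|\Pi_{ik}Y_k|$, and $|\Pi_{ik}|\le\Pi_{ii}^{1/2}$. The derivative bounds and Hölder's inequality give
$$\|L_k\|_4\le C_t\Big(\sum_ib_i\Pi_{ik}^2+b_k\Pi_{kk}^{1/2}\Big).$$
Since $(\sum_ib_i\Pi_{ik}^2)^2\le\sum_ib_i^2\Pi_{ik}^2$, it follows that $\sum_k\|L_k\|_4^2\le C_t\sum_ib_i^2\Pi_{ii}$.

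Now expand at $Y^k$ and use the independence of $Y_k$ and $Y^k$:
$$\|W(Y)-W(Y^k)\|_2\le\|\partial_kW(Y^k)\|_2+\|L_k\|_4\le\|\partial_kW(Y)\|_2+2\|L_k\|_4 .$$
The Efron–Stein inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.1] gives $\operatorname{Var}W\le\sum_k\|W(Y)-W(Y^k)\|_2^2$, which completes the proof. ∎

### 6.3 Proof of Proposition 3

Put $a=\sum_ir_iD_ix_i$, $\beta=Xa$ and $\Omega=\alpha|c|^2-\alpha^2\sum_ir_i^2D_i$. Apply Lemma 2 to each $\beta_i$, and note that $\sum_{i,k}n_in_kr_k^2(x_i^Tx_k)^2=g$. This gives
$$\sum_i\|\beta_i\|_4^2\le Cg,\qquad \sum_iE\beta_i^2=\iota\gamma^2g+O(\tau g). \tag{11}$$
Lemma 2 and (1) also give
$$E\Omega=|c|^2+(1-\iota)\gamma^2|c|^2/n+O(\tau g). \tag{12}$$

*The RSLB.* Since $c-\alpha Hc=-\alpha a$, expanding $(c-\alpha Hc)^TH^{-1}(c-\alpha Hc)$ gives
$$c^TH^{-1}c=\Omega+\alpha^2a^TH^{-1}a .$$
For positive definite $\Sigma$, the Gauss–Markov theorem gives
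$$(X^T\Sigma^{-1}X)^{-1}\le X^T\Sigma X. \tag{13}$$
Use (13) with $\Sigma=\operatorname{diag}(n_i/h_i)$ for an upper bound, and $H^{-1}\ge2I-H$ for a lower bound. Since $n_i/h_i\le v_{i2}$,
$$\sum_i\beta_i^2(2-h_i/n_i)\le a^TH^{-1}a\le\sum_i\beta_i^2v_{i2}.$$
By Lemma 1 and (11), both bounds have expectation $\iota\gamma^2g+O(\tau g)$. As $\alpha^2=1+O(\tau)$ surely, (12) proves both statements about the RSLB.

*A comparison estimator.* Least squares on the cell estimates, with weights $n_i$, has error $X^Tz$. The Pitman estimator has error $X^Tz-E[X^Tz\mid\mathcal A,Qz]$. Thus its variance in direction $c$ is at most $E\operatorname{Var}(T\mid\mathcal A)$ whenever $T-c^TX^Tz$ is a square integrable function of $\mathcal A$ and $Qz$.

To choose $T$, put
$$\omega_i(z)=\Phi_i(z)-h_iz/\sqrt{n_i}-\nu z^2/2,\qquad \sigma_i=\max\big\{1,E[|z_i|^{4s+8}\mid\mathcal A]^{1/(4s+8)}\big\}.$$
Then $\sigma_i=O_*(1)$. Let $\Sigma=\operatorname{diag}(\sigma_i^2)$, let $\Pi$ be the orthogonal projection onto the range of $\Sigma^{-1/2}X$, and let
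$$\tilde z=\Sigma^{1/2}(I-\Pi)\Sigma^{-1/2}z .$$
Given $\mathcal A$, the vector $\tilde z$ is a function of $Qz$. Define
$$T=c^TX^Tz+\alpha\sum_ir_i\Big\{\frac{D_i(Qz)_i}{\sqrt{n_i}}+\frac\nu2(Qz)_i^2+\omega_i(\tilde z_i)\Big\}.$$
Let $S=\sum_ir_iS_i$. Substituting $h_i=n_i/\alpha+D_i$ gives $T-\alpha S=\alpha(W_1+W_2)$, where
$$W_1=-\beta^Tz+z^TAz,\qquad A=\tfrac\nu2(QRQ-R),\qquad W_2=\sum_ir_i\{\omega_i(\tilde z_i)-\omega_i(z_i)\}.$$
The derivative of $T$ with respect to $z$ in the direction $Xc$ is $|c|^2$. By (9), $\operatorname{Cov}(T,S\mid\mathcal A)=|c|^2$. Also $\operatorname{Var}(S\mid\mathcal A)=\sum_ir_i^2h_i$. Therefore
$$\operatorname{Var}(T\mid\mathcal A)=\Omega+\alpha^2\operatorname{Var}(W_1+W_2\mid\mathcal A). \tag{14}$$

*The term $W_1$.* Conditional independence gives
$$\operatorname{Var}(W_1\mid\mathcal A)=\sum_i\big\{\beta_i^2v_{i2}-2\beta_iA_{ii}v_{i3}+A_{ii}^2(v_{i4}-v_{i2}^2)\big\}+2\sum_{i\ne k}A_{ik}^2v_{i2}v_{k2}.$$
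The decomposition $R-QRQ=PRP+PRQ+QRP$ is orthogonal, so $2\|A\|^2=\nu^2(g-\kappa/2)$. Lemma 1 and (11) yield
$$E\operatorname{Var}(W_1\mid\mathcal A)=\iota\gamma^2g+\nu^2(g-\kappa/2)+O(\tau g). \tag{15}$$

*The term $W_2$.* The definition of $h_i$ gives $E[\omega_i'(z_i)\mid\mathcal A]=0$. By Lemma 1,
$$\omega_i''(z_i)=n_i^{-1}\sum_{j\le N_i}\psi''(\varepsilon_{ij})-\nu=O_*(n_i^{-1/2}).$$
By Condition 1(2),
$$|\omega_i'''(z)|\le n_i^{-3/2}(1+|z-z_i|)^s\sum_{j\le2n_i}B(\varepsilon_{ij}).$$
Hence the $\mathcal A$-measurable variable
$$b_i=\sup_z\frac{|\omega_i''(z)|+|\omega_i'''(z)|}{(1+|z|)^{s+1}}$$
is $O_*(n_i^{-1/2})$. By (13) and $\sigma_i\ge1$, one has $\Pi_{ii}\le\sum_kP_{ik}^2\sigma_k^2=O_*(P_{ii})$.

Apply Lemma 3 conditionally on $\mathcal A$, with $t=s+1$, $Y_i=z_i/\sigma_i$ and $u_i(y)=r_i\omega_i(\sigma_iy)$. This gives
$$E\operatorname{Var}(W_2\mid\mathcal A)\le C\sum_ir_i^2E\big[b_i^2\sigma_i^{2s+8}\Pi_{ii}\big]\le Cg/m .$$
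By the Cauchy–Schwarz inequality, the expected conditional covariance of $W_1$ and $W_2$ is $O(m^{-1/2}g)$. Equations (12), (14) and (15) now give the bounds on $V$ and $\check V$.

*The signed version.* Given its sign $\varsigma$, an observation has error $\varsigma\varepsilon$ and score function $y\mapsto\varsigma\psi(\varsigma y)$. At the error, this function and its first three derivatives equal
$$\varsigma\psi(\varepsilon),\qquad\psi'(\varepsilon),\qquad\varsigma\psi''(\varepsilon),\qquad\psi'''(\varepsilon).$$
These vectors are independent and identically distributed, and the envelope in Condition 1(2) is unchanged. The conditional density of $e_i$ keeps its product form. If Condition 1(3) holds with $k$ observations, it holds here with $2k$, because $k$ of them share a sign.

Section 6.2 and the argument above therefore apply, with $\nu$ replaced by $E[\varsigma\psi'']=0$ and $\phi$ replaced by $\psi'-1$. The latter has variance $\gamma^2+\nu^2$, which gives the bound on $\check V^\pm$. ∎

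### 6.4 Proof of Theorem 1 and Corollary 1

Since $\max_i\ell_i\le1/m$, subtracting the bound on $\check V$ from the bound in Proposition 2 gives (2). Equation (3) follows from Proposition 3. Algorithm 1 and the $h_i$ involve only differences within cells, so their joint law does not depend on the mean function. This proves the nonlinear statement.

For the corollary, Proposition 3 and (1) give $V\le(1+C/m)F^{-1}$. If $\min_i\ell_i\ge2/n$, then $G-F^{-1}/n\ge G/2$. For large $m_0$, (2) then gives
$$V-\check V\ge\tfrac13\gamma^2G\ge\tfrac13\gamma^2(\min_i\ell_i)F^{-1}\ge\tfrac14\gamma^2(\min_i\ell_i)V .$$
For equal leverages, substitute $G=(p/n)F^{-1}$ in (2) and use $p\le2(p-1)$. ∎

### 6.5 Proof of Theorem 2 and Corollary 2

Choose coordinates so that the $D$-optimal design has $\sum_iw_ix_ix_i^T=I/p$. The equivalence theorem of Kiefer and Wolfowitz (1960) then states that $|x|\le1$ on $\mathscr X$, with equality on the support. Averaging over the support shows that the risk is at least $p^{-1}\sup_\theta E|\tilde\theta-\theta|^2$.

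*Lower bound for adaptive designs.* The allocation probabilities do not involve $\theta$, so the score is the martingale $\sum_jx(j)\psi(\varepsilon(j))$. Repeat the derivation of (7) with constant $\Gamma=(p/n)c$, and sum over an orthonormal basis of vectors $c$ before letting $\rho\to\infty$. Since $E\sum_j|x(j)|^2\le n$, this gives $\sup_\theta E|\tilde\theta-\theta|^2\ge p^2/n$. That is the first inequality in (5).

*Lower bound for a priori designs.* Put $\bar\ell=p/n$. Since $d\ge p$, one has $\bar\ell\le1/m$. By Fatou's lemma it suffices to treat deterministic designs, and to bound the sum $\mathcal E$ of $\mathcal E(c)$ over an orthonormal basis.

If $M$ is singular, constant fields $\Gamma$ in its kernel show that $\mathcal E=\infty$. If $\operatorname{tr}M^{-1}\ge p\bar\ell(1+\Lambda\bar\ell)$, then (4) follows from $\mathcal E\ge\operatorname{tr}M^{-1}$.

In the remaining case, let $t_1,\dots,t_p$ be the eigenvalues of $\bar\ell M$. Then $\sum_kt_k\le p$ and $\sum_k1/t_k\le p(1+\Lambda\bar\ell)$, so $\sum_k(1-t_k)^2/t_k\le\Lambda p\bar\ell$. List the observations separately. Diagonalizing $M$ and applying the Cauchy–Schwarz inequality gives
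$$\sum_j\big|\ell_j-\bar\ell\,|x(j)|^2\big|\le\sum_k|1-t_k|\le p(\Lambda\bar\ell)^{1/2}.$$
Since $\sum_j\ell_j=p$ and $|x(j)|\le1$, it follows that
$$\sum_j\min(\ell_j,\bar\ell)\ge p\{1-(\Lambda\bar\ell)^{1/2}\}.$$
The monotonicity of $\mu_\ell$ and the last part of Proposition 1 now give
$$\sum_j\mu_{\ell_j}\le n\{1-(\Lambda-C\bar\ell^{1/2})\bar\ell\}.$$
Apply Proposition 1 with $b=\bar\ell c$ and sum over the basis:
$$\mathcal E\ge2p\bar\ell-\bar\ell^2\sum_j\mu_{\ell_j}\ge p\bar\ell\{1+(\Lambda-C\bar\ell^{1/2})\bar\ell\}.$$
This proves (4).

*Upper bounds.* Apply Proposition 3 with $n_i=nw_i$. Here $G=(p/n)F^{-1}$, and $x^TF^{-1}x\le p/n$ on $\mathscr X$. The bound on $V$ gives the reverse of (4) when $\nu=0$ or $K=G$. The bound on $\check V$ gives (5) when $\nu=0$. The bound on $\check V^\pm$ gives (5) when $\mathscr X=-\mathscr X$.

*Corollary 2.* Every leverage is at least $1/(tm)$, so Proposition 1 gives
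$$\mathcal E(c)\ge\{1+\Lambda/(tm)-C/m^2\}\,c^TF^{-1}c .$$
Run the signed algorithm on an orthonormal eigenbasis of $M$, with the eigenvalues as the $n_i$. These sum to $n$ and reproduce $M$. Since $n\ge pm$, Proposition 3 and (1) give
$$\check V^\pm\le\{1+C/(pm)+Cm^{-4/3}\}F^{-1}.$$
For large $m$ and $p$, the ratio of the two factors is at most $1-\Lambda/(2tm)\le1-\Lambda p/(2tn)$. ∎

### 6.6 Proof of Theorem 3

The idea is to select a single-cell rule on a small pilot sample. Let $k=\lfloor(1-\tau)m\rfloor$, and let $Z_0$ be the median of the first $k$ responses in a cell with center $\eta$. For $m\ge m_0$, the median is unbiased and has finite variance.

A *rule* chooses $N\in\{k,\dots,2m\}$ from the differences of the first $k$ responses and an independent uniform variable. It then reports $Z=Z_0+\varphi_N$, where $\varphi_N$ is a function of the differences of the $N$ responses. Its risk is $E(Z-\eta)^2$. The *trivial rule* has $N=k$ and $Z=Z_0$.

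Call a rule *simple* if all its functions are rational-valued step functions with finitely many pieces, each a possibly unbounded box with rational endpoints. There are countably many simple rules. List them, beginning with the trivial rule and repeating it where necessary, so that the $j$th has $|Z_j-Z_0|\le j$. The list does not depend on $f$.

*A good simple rule exists.* Apply Proposition 3 to the one-way layout with $m$ cells of size $m$. For the first cell, the other cells and the rounding act as independent randomization. This gives a rule with $EN=m$ and risk at most
$$r^*=m^{-1}(1+Cm^{-4/3}).$$
Mixing in the trivial rule with small probability makes $EN<m$. Now approximate $N$ in probability, and each $\varphi_N$ in $L^2$, by step functions. For every $\epsilon>0$ this gives a simple rule with $EN<m$ and risk at most $r^*+\epsilon$.

*The procedure.* Put $J=\lfloor d^{1/12}\rfloor$ and $b=J^{10}$.

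1. In run 1, take $b$ blocks of $2m$ responses at $x_1$. Apply each of the first $J$ rules to each block. Let $\bar N_j$ and $\bar Z_0$ be averages over the blocks, and let $\bar L_j$ be the average of $(Z_j-Z_0)(Z_j+Z_0-2\bar Z_0)$. Select the rule with the smallest $\bar L_j$ among those with $\bar N_j\le m-2/J$. The trivial rule qualifies for large $d$.
2. In runs 2 and 3, apply the selected rule to fresh observations in all $d$ cells. In each cell, with probability $1/2$, apply it to the negated responses and negate its output. If the total requested after run 2 exceeds $md-2mb$, report $Z_0$ in every cell. Unused observations are taken at $x_1$ and ignored.
3. Estimate $\theta$ by least squares from the $d$ reported values.

*Its risk.* In this paragraph constants may also depend on $m$. The statistic $\bar L_j$ estimates the risk of rule $j$ minus that of $Z_0$, with mean square error $O(J^4/b)$. The statistic $\bar N_j$ has variance $O(1/b)$. By Chebyshev's inequality, all $2J$ statistics are within $1/J$ of their targets, except on an event of probability $O(J^{-3})$. Every candidate has risk $O(J^2)$, so this event contributes $o(1)$.

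Outside that event, for large $d$, the selected rule has risk at most $r^*+\epsilon+2/J$ and has $EN\le m-1/J$. Since $b=o(d/J)$, Chebyshev's inequality bounds the probability of exceeding the budget by $O(J^2/d)=o(1)$. As $Z_0$ is square integrable, reverting to $Z_0$ also contributes $o(1)$. Hence the common mean square error $s_d^2$ of the reported values satisfies $\limsup_ds_d^2\le r^*$.

By the symmetry of $f$, the coins in Step 2 are independent of the possibly negated errors on which the rules act. The errors of the reported values are therefore centered and uncorrelated. The least squares estimator is unbiased, with covariance $s_d^2(\sum_ix_ix_i^T)^{-1}=ms_d^2F^{-1}$. Take $\vartheta_d=ms_d^2$. ∎
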